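# Web Transparency by Local Votes: Detection, Identification, and a Short Proof

Claude

*Autonomous unpublished manuscript*

A web service can decide who sees an ad from combinations of personal data, while an auditor sees only the noisy reactions of a few test accounts. Ducoffe, Lécuyer, Chaintreau and Geambasu showed that logarithmically many accounts suffice to detect and identify such a rule. Their result assumes that the rule is a monotone DNF of bounded size and width, and that untargeted accounts see the ad sufficiently less often than targeted ones.

We give a short, self-contained proof of both results within the same bounds on observations, operations and error. Identification takes one combinatorial observation and one application of Hoeffding's inequality, and detection takes a single count. The proof needs no small ratio between the two display rates. Any fixed gap suffices, provided that the auditor knows the two rate bounds, that they hold at every query, and, for detection, that the auditor chooses how densely accounts are populated.

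## 1. QUICK OVERVIEW

**A primer on earlier arguments.**

A transparency tool fills test accounts with subsets of $N$ inputs, records which accounts receive an output, and infers the rule behind it. The two theorems of Ducoffe et al. [5] say that $O(\ln N)$ accounts suffice when the rule has at most $s$ terms of at most $w$ inputs each. We know of two routes to such a statement.

1. *Set intersection.* XRay [9] looks for inputs shared by a large fraction of the accounts that received the output. Its analysis shows that chance creates no such inputs and that targeting does. It then finds a threshold suiting both claims, and recurses to handle disjunctions. The extended abstract [5] prints no proofs. As we recall it, the longer treatment in [4] follows this route, and the need for a common threshold is what restricts the noise ratio.

2. *Cover-free families.* Without noise, Gao et al. [6] keep a candidate term when no negative test contains it; see [2] for an exposition and faster algorithms. Error-tolerant versions are also known [3, 1]. The shortest derivation we know from this literature has four steps:
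   - prove that a random design is cover-free with large multiplicity;
   - repeat every account to make wrong answers rare;
   - bound the number of wrong answers that remain;
   - decode by counting the negative tests that contain each candidate.

The repetition step matters, because counts pooled over all accounts containing a candidate can mislead. Take the rule $x_1\vee x_2$, with each input present with probability $1/2$. Suppose the ad is shown with probability $1/4$ when input 1 is present, always when input 2 is present without input 1, and never otherwise. Accounts containing the true term $\{1\}$ see it at rate $1/4$. Accounts containing the irrelevant input 3 see it at rate $3/8$.

**What this note adds.**

We hold a separate vote among the accounts that contain a candidate $T$ and avoid a second small set $S$. The proof only considers votes in which every account is targeted or none is. The noise axiom gives the expected sign of such a vote directly, and a single estimate shows that all these signs come out right. There is no recursion, no noise reduction, no separate analysis of the design, and no conditioning on the accounts that received the output.

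Section 3 contains the whole proof. Section 4 discusses the model and gives two optional variants.

## 2. PROBLEM FORMULATION & RESULTS

An *account* is a subset $C$ of $\{1,\dots,N\}$, where $N\ge2$. The *targeting function* $f$ is a monotone DNF of size at most $s$ and width at most $w$, where $s,w\ge1$. That is, there are at most $s$ sets, called *terms*, each with at most $w$ inputs, and $f(C)=1$ exactly when $C$ contains a term. With no terms we have $f=0$, and the output is *untargeted*.

*Detection* asks whether $f\ne0$. *Identification* asks for $f$ itself.

**Experiments and their outcomes.**

Querying an account $C$ returns a random bit $Y$. We use the axiom of [5]: there are numbers $0\le p_{\rm out}<p_{\rm in}\le1$ such that

$$
\Pr[Y=1]\ge p_{\rm in}\ \text{ if } f(C)=1,\qquad
\Pr[Y=1]\le p_{\rm out}\ \text{ if } f(C)=0. \tag{1}
$$

We make two conventions explicit, and Section 4 explains the need for them. First, (1) holds for each queried account, conditionally on all earlier queries and answers. This includes independent answers, and it lets the actual rates vary with the account and over time. Second, $s,w,p_{\rm in},p_{\rm out}$ are constants known to the algorithm.

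Our algorithms use the random design described in [5]. They draw accounts $C_1,\dots,C_m$, placing each input in each account independently with a fixed probability $\alpha\in(0,1)$, and receive answers $Y_1,\dots,Y_m$. Constants in $O(\cdot)$ depend on $s,w,p_{\rm in},p_{\rm out},\alpha$. We take $0<\varepsilon\le1$, since a fixed larger $\varepsilon$ is covered by $\varepsilon=1$.

**THEOREM 1.** *In this model, choose $\alpha$ so that $\alpha^w p_{\rm in}>p_{\rm out}$. Detection can be solved with $O(\ln(N/\varepsilon))$ observations and $O(N\ln(N/\varepsilon))$ operations, correctly with probability at least $1-\varepsilon/N$.*

**THEOREM 2.** *In this model, for any $\alpha\in(0,1)$, identification can be solved with $O(\ln(N/\varepsilon))$ observations and $O(N^{s+w}\ln(N/\varepsilon))$ operations, correctly with probability at least $1-\varepsilon/N$.*

Every $\alpha$ close enough to 1 meets the condition of Theorem 1, and $N\le N^s$. These statements therefore imply Theorems 1 and 2 of [5], and they do so for every ratio $p_{\rm out}/p_{\rm in}<1$.

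## 3. ALGORITHMS & PROOFS

Our only tool is Hoeffding's inequality [7], in its martingale form. Let $X_1,\dots,X_m$ be revealed in order and take values in a fixed interval of length 1. If each has mean at least $\gamma>0$ given the past, then

$$
\Pr[X_1+\dots+X_m\le0]\le e^{-2\gamma^2m}. \tag{2}
$$

Symmetrically, if each such mean is at most $-\gamma$, the same bound holds for the probability of a nonnegative sum. All means in this section are conditional on the earlier accounts and answers.

**Proof of Theorem 1.**

Put $\tau=(\alpha^wp_{\rm in}+p_{\rm out})/2$ and $\gamma=(\alpha^wp_{\rm in}-p_{\rm out})/2>0$.

> **Detection.** Report targeting if $\sum_j(Y_j-\tau)>0$.

If $f=0$, each summand has mean at most $p_{\rm out}-\tau=-\gamma$. Otherwise $C_j$ contains a fixed term with probability at least $\alpha^w$, so each summand has mean at least $\alpha^wp_{\rm in}-\tau=\gamma$. By (2), $m=\lceil\ln(N/\varepsilon)/(2\gamma^2)\rceil$ observations give error probability at most $\varepsilon/N$. Drawing the accounts and computing the sum take $O(Nm)$ operations. ∎

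**Proof of Theorem 2.**

For disjoint sets of inputs $T,S$ with $|T|\le w$ and $|S|\le s$, the *cell* $(T,S)$ consists of all accounts that contain $T$ and are disjoint from $S$. Put $\theta=(p_{\rm in}+p_{\rm out})/2$, and give the cell the *score*

$$
Z(T,S)=\sum_{j=1}^m \mathbf 1[\,T\subseteq C_j,\ S\cap C_j=\emptyset\,]\,(Y_j-\theta).
$$

> **Identification.** Keep $T$ if every cell $(T,S)$ has positive score. Return the DNF whose terms are the kept sets.

*The observation.* If $f(T)=1$, then $f$ is identically 1 on every cell $(T,S)$, by monotonicity. If $f(T)=0$, every term has an input outside $T$. Let $S$ consist of one such input from each term. An account avoiding $S$ contains no term, so $f$ is identically 0 on this cell $(T,S)$.

*The estimate.* A random account falls in a given cell with probability at least $\mu=\alpha^w(1-\alpha)^s$. Put $\gamma=\mu(p_{\rm in}-p_{\rm out})/2$. The summands of a score lie in $[-\theta,1-\theta]$. By (1), their means are at least $\gamma$ if $f$ is identically 1 on the cell, and at most $-\gamma$ if $f$ is identically 0 on it. There are at most $(N+1)^{s+w}$ cells, so we take

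$$
m=\left\lceil\frac{(s+w)\ln(N+1)+\ln(N/\varepsilon)}{2\gamma^2}\right\rceil=O(\ln(N/\varepsilon)).
$$

By (2) and a union bound, with probability at least $1-\varepsilon/N$,

$$
Z>0\text{ for every cell on which }f\equiv1,\qquad
Z<0\text{ for every cell on which }f\equiv0. \tag{3}
$$

Given (3), the observation says that a set $T$ of size at most $w$ is kept exactly when $f(T)=1$. So every term is kept and every kept set contains a term, which means that the returned DNF equals $f$. There are $O(N^{s+w})$ scores, each computed in $O(m)$ operations. ∎

To obtain the reduced formula, list only those kept sets $T$ for which no $T\setminus\{i\}$ with $i\in T$ is kept. This takes $O(N^w)$ table lookups.

## 4. LIMITS & VARIANTS

Theorems 1 and 2 do not depend on this section.

**Why the conventions are there.**

Three natural weakenings of the model each make one of the problems unsolvable by any algorithm.

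1. *The axiom holds only on average over the random account.* Consider the oracle that answers 1 exactly when input 1 is present. With $p_{\rm in}=1/2$ and $p_{\rm out}=0$, it fits both $x_1$ and $x_1\vee x_2$. Identification is impossible.

2. *Answers may be arbitrarily dependent.* An oracle could be silent throughout with probability $1-p_{\rm in}$, and truthful otherwise. When $p_{\rm in}<1$, the detection error cannot tend to zero.

3. *Only a bound $\rho\in(0,1)$ on the ratio is known.* Consider the oracle that answers 1 with probability $\rho$ when input 1 is present, and never otherwise. It fits $f=0$ with $(p_{\rm in},p_{\rm out})=(1,\rho)$, and it fits $f=x_1$ with $(\rho,0)$. Detection is impossible.

**Exact but unknown rates.**

The third obstacle disappears in the model of XRay [9]. There, answers are independent given the accounts. A targeted output appears with probability exactly $p_{\rm in}$ or $p_{\rm out}$, according to $f(C)$. An untargeted output appears with an arbitrary constant probability $p_\emptyset$.

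**PROPOSITION 3.** *In this exact-rate model, assume $f(\emptyset)=0$. Suppose the algorithm knows $s$, $w$ and a constant $0<g\le p_{\rm in}-p_{\rm out}$, but none of the three rates. For any $\alpha\in(0,1)$, both problems can be solved with $O(\ln(N/\varepsilon))$ observations and error probability at most $\varepsilon/N$. Detection takes $O(N^s\ln(N/\varepsilon))$ operations and identification takes $O(N^{s+w}\ln(N/\varepsilon))$, with constants depending on $s,w,\alpha,g$.*

*Proof.* Put $\eta=\mu^2g/4$. Compute scores using the observed frequency $\hat\theta=\frac1m\sum_jY_j$ in place of $\theta$, and keep $T$ if all its scores exceed $-2\eta m$. If $\emptyset$ is kept, report $f=0$. Otherwise report targeting and, for identification, return the kept sets. Testing $\emptyset$ needs only $O(N^s)$ scores.

For the analysis, define $Z$ with $\theta=\mathbb E[Y_1]$. If $f=0$, every $Z$ has mean 0. If $f\ne0$, apply the observation to a term and to $\emptyset$: each value of $f$ has probability at least $\mu$. Hence $p_{\rm in}-\theta\ge\mu g$ and $\theta-p_{\rm out}\ge\mu g$. It follows that $\mathbb E[Z]\ge0$ for cells on which $f\equiv1$, and $\mathbb E[Z]\le-4\eta m$ for cells on which $f\equiv0$.

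Apply (2) to the centered summands shifted by $\pm\eta$. Every $Z$ is at distance less than $\eta m$ from its mean, except with probability at most $2(N+1)^{s+w}e^{-2\eta^2m}$. This is at most $\varepsilon/N$ for a suitable $m=O(\ln(N/\varepsilon))$.

On this event, the cell $(\emptyset,\emptyset)$ gives $|\hat\theta-\theta|<\eta$. Each computed score is therefore at distance less than $2\eta m$ from $\mathbb E[Z]$. So $\emptyset$ is kept when $f=0$. When $f\ne0$, a candidate $T$ is kept exactly when $f(T)=1$, and in particular $\emptyset$ is rejected. ∎

**Computing fewer scores.**

A vote on the cell $(T,S)$ always rules out one of its two sets, so most votes can be skipped.

**PROPOSITION 4.** *Under the assumptions of Theorem 2, and with the same observations and error bound, $O((N^s+N^w)\ln(N/\varepsilon))$ operations suffice.*

*Proof.* Keep one list of all sets $T$ of size at most $w$, and another of all sets $S$ of size at most $s$. For $j=1,\dots,m$, collect the surviving sets $T$ contained in $C_j$ and the surviving sets $S$ disjoint from $C_j$. While both collections are nonempty, take one set from each and compute $Z(T,S)$. Permanently delete $S$ if the score is positive, and $T$ otherwise. At the end, return the surviving sets $T$.

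Assume (3). A set $T$ with $f(T)=1$ is never deleted, and neither is a set $S$ that meets every term. If $f(T)=0$, take the set $S$ from the observation. Since $Z(T,S)<0$, some $C_j$ lies in the cell $(T,S)$. The two sets cannot both survive round $j$, so $T$ is deleted. The output is thus the same as in Theorem 2.

Each round's collections cost $O(N^s+N^w)$ operations. Each score costs $O(m)$ operations and deletes a set. The total is $O((N^s+N^w)m)$. ∎

## 5. ACKNOWLEDGEMENTS

The problem, the oracle axiom and the two original theorems are due to Ducoffe, Lécuyer, Chaintreau and Geambasu [5]. Refuting a candidate by excluding one input from each term is the standard cover-free argument [6, 2]. We also recall decoders that range over an excluded set from group testing with inhibitors [8]. The contribution of this note is to score each cell by a signed vote, so that one estimate handles the random design and the noise together.
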